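# Subspace Formulation of the Chordal Graph Conjecture

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning decomposable graphical models by integer linear programming leads to the *chordal graph polytope*. It was conjectured that this polytope is defined by the *clutter inequalities* and one lower bound, and the conjecture was later disproved. We ask what these inequalities do define. Label the pairs of nodes by subspaces of a $t$-dimensional vector space, so that $t=1$ gives ordinary graphs. Chordality and characteristic imsets extend to such *subspace graphs*. The main result is that, for every $t$, the characteristic imsets of chordal subspace graphs are exactly those solutions of the conjectured inequalities whose components are multiples of $1/t$. Equivalently, the inequalities characterize the Hilbert functions of squarefree Cohen–Macaulay modules of codimension two generated in degree zero. We also determine how far the original conjecture is from being true on $n$ nodes. The worst integrality gap for non-decreasing costs is $(1-o(1))\,n$, and the dimension $t$ needed to reach all vertices of the conjectured polytope is $2^{2^{n+O(\log n)}}$.

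**Keywords:** Learning decomposable models; chordal graph polytope; clutter inequalities; dual polyhedron; subspace graph; integrality gap.

## 1. Introduction

Decomposable models are the graphical models of chordal graphs (Lauritzen, 1996). One way to learn their structure is to encode a graph over a node set $N$ by its *characteristic imset*, the zero-one vector that marks its complete sets. The usual scores are affine functions of this vector. Learning thus becomes linear optimization over the convex hull $D_N$ of these vectors, the *chordal graph polytope*, first considered by Lindner (2012).

Studený and Cussens (2017) studied a family of *clutter inequalities* and proved that they define facets of $D_N$. They conjectured that the polytope $Q_N$ given by these inequalities and one lower bound equals $D_N$. This holds for $|N|\le 5$. Studený, Cussens and Kratochvíl (2020, 2021) restated the conjecture as the claim that a certain *dual polyhedron* has only zero-one vertices, and refuted it for $|N|=6$. The edges of $D_N$ were later studied by Linusson and Restadh (2023).

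After the refutation one may look for the missing inequalities. We keep the inequalities and look for the missing objects: *is there a natural class of objects for which the conjectured description is exact?*

The answer is yes. A graph assigns to each pair of nodes one of the two subspaces of a one-dimensional space. We allow a space of any finite dimension, called the *rank*, and prove that the characteristic imsets of the chordal objects so obtained are precisely the rational points of $Q_N$. The least rank needed for a point is its denominator. It follows that a vertex of the dual polyhedron is a zero-one vector exactly when its inequality remains valid in every rank.

Two further theorems compare rank one with the other ranks. Already in rank two, the optimum of a non-decreasing cost can drop by a factor $(1-o(1))\,|N|$, and no factor above $|N|$ is possible. Moreover, some vertices of $Q_N$ need doubly exponential rank. To our knowledge, no description of the points of $Q_N$ and no unbounded gap between the two polytopes has been published.

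The closest earlier results concern rank one. Fröberg (1990) characterized chordal graphs by a homological condition. By the duality of Eagon and Reiner (1998), they correspond to squarefree Cohen–Macaulay monomial ideals of codimension two, and Herzog et al. (2004) related the syzygies of these ideals to trees. Our Lemma 3 extends these facts by standard arguments for squarefree modules (Yanagawa, 2000). What is new is the exact numerical characterization. Cones of numerical invariants in codimension two were studied for other gradings by Boij and Söderberg (2008) and Boij and Fløystad (2011).

Our construction uses the link between matchings and generic determinants (Edmonds, 1967). The same tool shows that linear network codes attain cut bounds which packings of trees do not attain (Koetter and Médard, 2003), and our main result is an analogue of that phenomenon. Generic multigraded presentations also appear in (Charalambous and Tchernev, 2003).

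### 1.1 Content of this paper

We use elementary polyhedral geometry and the long exact sequence in homology. Commutative algebra is needed only for Corollary 6.

Section 2 fixes the notation. Section 3 introduces chordal subspace graphs and states the main result, whose proof is completed in Appendix A. Section 4 contains the two quantitative theorems, the second of which is proved in Appendix B.

## 2. Basic concepts

Throughout, $N$ is a set of $n\ge2$ nodes, $\mathcal P(N)$ is its power set, and $\delta_S\in\mathbb R^{\mathcal P(N)}$ is the unit vector of $S\subseteq N$. We often write $i$ for $\{i\}$ and $ij$ for $\{i,j\}$. All vector spaces have finite dimension over a fixed field $\mathbb F$ with more than $n$ elements, for example $\mathbb R$.

### 2.1 The chordal graph polytope and the clutter polytope

Let $\mathsf A$ be the set of vectors $\mathsf c\in\mathbb R^{\mathcal P(N)}$ with $\mathsf c(S)=1$ for $|S|\le1$. The *superset Möbius inversion* $\mathsf m$ of $\mathsf c$ is determined by

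$$\mathsf c(S)=\sum_{T\supseteq S}\mathsf m(T)\qquad\text{for } S\subseteq N. \tag{1}$$

This correspondence and its inverse preserve integrality.

For a chordal graph $G$, put $\mathsf c_G(S)=1$ if $S$ is complete in $G$, and $\mathsf c_G(S)=0$ otherwise. The inversion of $\mathsf c_G$ is denoted by $\mathsf m_G$, and $D_N$ is the convex hull of the vectors $\mathsf c_G$.

A *filter* is a system $\mathcal F\subseteq\mathcal P(N)$ closed under supersets. We write $1_{\mathcal F}$ for its indicator and put $\mathsf m[\mathcal F]:=\sum_{T\in\mathcal F}\mathsf m(T)$. The *clutter inequalities*, in the form given in (Studený et al., 2020, §2.4), are

$$\mathsf m[\mathcal F]\ge1\qquad\text{for every filter }\mathcal F\text{ containing a singleton.} \tag{2}$$

We allow $\mathcal F=\mathcal P(N)$, for which equality always holds. The *clutter polytope* is

$$Q_N:=\{\mathsf c\in\mathsf A:\ \mathsf c(N)\ge0\text{ and (2) holds}\}.$$

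Let $S,T$ be non-empty and $w\notin S\cup T$. By inclusion–exclusion, the filters generated by $\{w\},S$ and by $\{w\},S,T$ give

$$\mathsf c(S\cup w)\le \mathsf c(S), \tag{3}$$

$$\mathsf c(S\cup w)+\mathsf c(T\cup w)-\mathsf c(S\cup T\cup w)\le \mathsf c(S)+\mathsf c(T)-\mathsf c(S\cup T). \tag{4}$$

In particular, the vectors in $Q_N$ are non-increasing and have components in $[0,1]$.

### 2.2 The dual polyhedron

The *dual polyhedron* $\mathsf P$ consists of the vectors $\lambda\in\mathbb R^{\mathcal P(N)}$ such that $\lambda(\emptyset)=0$, $\lambda(N)=1$, $\lambda(N\setminus i)\le1$ for $i\in N$, and $\langle\lambda,\mathsf m_G\rangle\ge1$ for every chordal graph $G$. We use the following facts from (Studený et al., 2020, Lemma 4, its proof, and Theorem 5).

- Every $\lambda\in\mathsf P$ is non-decreasing. The zero-one vectors in $\mathsf P$ are the indicators of filters that contain a singleton but not $\emptyset$.
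- A vector $\mathsf c\in\mathsf A$ lies in $D_N$ iff $\mathsf c(N)\ge0$ and $\langle\lambda,\mathsf m\rangle\ge1$ for all $\lambda\in\mathsf P$.
- Given a filter $\mathcal F$ and a junction tree of $G$, keep the cliques in $\mathcal F$ and the tree edges whose separators are in $\mathcal F$. This *$\mathcal F$-sub-forest* has exactly $\mathsf m_G[\mathcal F]$ components.

### 2.3 Subspace systems and their homology

A *subspace system* $W$ is a vector space $W_\emptyset$ with subspaces $W_S$, $S\subseteq N$, such that $W_T\subseteq W_S$ whenever $S\subseteq T$. Fix an order on $N$. For disjoint $T,K\subseteq N$ and $p\ge0$, put

$$\Lambda_p(T,K;W):=\bigoplus_{S\subseteq K,\ |S|=p}W_{T\cup S}.$$

Write $w[S]$ for the vector $w$ in the summand indexed by $S=\{s_1<\dots<s_p\}$. The map

$$\partial\, w[S]:=\sum_{j=1}^p(-1)^{j-1}\,w[S\setminus s_j]$$

makes $\Lambda(T,K;W)$ a chain complex, with homology $H_p(T,K;W)$. Note that $p$ counts nodes, so edges are at level $p=2$.

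The system is *free* if $W_\emptyset$ has a basis of vectors $w_b$, labelled by sets $S_b\subseteq N$, such that each $W_S$ is spanned by the $w_b$ with $S\subseteq S_b$. The complex is then the direct sum, over $b$ with $T\subseteq S_b$, of the augmented chain complexes of the simplices $S_b\cap K$. Hence

$$H_p(T,K;W)=0\qquad\text{for free }W\text{ and }p\ge1. \tag{5}$$

## 3. Subspace formulation of the problem

A chordless cycle is a hole in the clique complex of an induced subgraph. We take the absence of such holes as the definition of chordality.

**Definition 1 (chordal subspace graph)** A *subspace graph of rank* $t\ge1$ over $N$ is a subspace system $V$ with $\dim V_\emptyset=t$, $V_i=V_\emptyset$ for $i\in N$, and
$$V_S=\bigcap_{ij\subseteq S}V_{ij}\qquad\text{for }|S|\ge2.$$
Thus it is given by an arbitrary subspace $V_{ij}$ for each pair of nodes. Its *characteristic imset* is $\mathsf c_V(S):=\dim V_S/t$. It is *chordal* if $H_p(\emptyset,K;V)=0$ for all $K\subseteq N$ and $p\ge2$.

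Junction trees have the following counterpart.

**Definition 2 (junction basis)** A *junction basis* of a subspace system $V$ consists of finitely many *bags* $(C_a,v_a)$, $a\in\mathcal A$, and *links* $(S_b,z_b)$, $b\in\mathcal B$, where $C_a,S_b\subseteq N$, $v_a\in V_\emptyset$ and $z_b\in\mathbb F^{\mathcal A}$. For every $S\subseteq N$ we require:

- (J1) the vectors $v_a$ with $S\subseteq C_a$ span $V_S$;
- (J2) the vectors $z_b$ with $S\subseteq S_b$ form a basis of the space $Z_S$ of linear relations among those $v_a$.

Explicitly, $E_S\subseteq\mathbb F^{\mathcal A}$ is spanned by the unit vectors $e_a$ with $S\subseteq C_a$, and $Z_S:=\{z\in E_S:\sum_a z(a)\,v_a=0\}$.

**Lemma 3 (equivalent forms of chordality)** *Let $V$ be a subspace system with $V_i=V_\emptyset\neq0$ for all $i\in N$. The following conditions are equivalent:*

*(a) $V$ is a chordal subspace graph;*

*(b) $H_p(T,N\setminus T;V)=0$ for all $T\subseteq N$ and $p\ge2$;*

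*(c) $V$ has a junction basis.*

**Proof** (a)⇒(b). Let $j\notin T\cup K$. Then $\Lambda(T,K;V)$ is a subcomplex of $\Lambda(T,K\cup j;V)$. Up to the signs of the summands, the quotient is $\Lambda(T\cup j,K;V)$ shifted by one level. This gives an exact sequence
$$H_{p+1}(T,K\cup j;V)\to H_p(T\cup j,K;V)\to H_p(T,K;V).$$
By induction on $|T|$, we get $H_p(T,K;V)=0$ for all disjoint $T,K$ and all $p\ge2$.

(b)⇒(c). Abbreviate $H_p^T(W):=H_p(T,N\setminus T;W)$, and note that
$$H_0^T(W)=W_T\Big/\sum_{j\notin T}W_{T\cup j}.$$
As bags take all pairs $(S,v)$, where $v$ runs through a basis of $V_S$. Then (J1) holds, so $0\to Z_S\to E_S\to V_S\to0$ is exact for each $S$. The system $E$ is free. The exact sequence $H_2^T(V)\to H_1^T(Z)\to H_1^T(E)$ therefore gives $H_1^T(Z)=0$ for all $T$.

For each $T$, choose vectors in $Z_T$ whose classes form a basis of $H_0^T(Z)$, and label them by $T$. These are the links. Let $E'$ be the free system in $\mathbb F^{\mathcal B}$ with labels $S_b$. By downward induction on $S$, the map $e_b\mapsto z_b$ sends $E'_S$ onto $Z_S$. Denote its kernel on $E'_S$ by $Y_S$. In the exact sequence
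$$0=H_1^T(Z)\to H_0^T(Y)\to H_0^T(E')\to H_0^T(Z),$$
the last map is bijective by the choice of the links. Hence $H_0^T(Y)=0$ for all $T$, and downward induction gives $Y_T=0$. This proves (J2).

(c)⇒(a). Now both $E$ and $Z$ are free. By (5), the outer terms of the exact sequence
$$H_p(\emptyset,K;E)\to H_p(\emptyset,K;V)\to H_{p-1}(\emptyset,K;Z)$$
vanish for $p\ge2$, and so does the middle term.

It remains to see that $V$ is a subspace graph. Let $|S|=p\ge3$ and $v\in\bigcap_{j\in S}V_{S\setminus j}$. Then $\sum_j(-1)^{j-1}v[S\setminus s_j]$ is a cycle in $\Lambda_{p-1}(\emptyset,S;V)$. It therefore equals $\partial\,v'[S]$ for some $v'\in V_S$, and so $v=v'\in V_S$. Induction on $|S|$ gives $V_S=\bigcap_{ij\subseteq S}V_{ij}$. ∎

**Example 1** Subspace graphs of rank one are ordinary graphs, with $V_{ij}=\mathbb F$ for edges and $V_{ij}=0$ otherwise. The node set $K$ of a chordless cycle of length at least four has $H_2(\emptyset,K;V)\ne0$. Conversely, a junction tree gives a junction basis. The bags are the cliques, with $v_a=1$, and a tree edge $aa'$ gives the link $(C_a\cap C_{a'},\,e_a-e_{a'})$. Condition (J2) holds because the cliques containing $S$ form a subtree. So Definition 1 extends the usual notion of chordality.

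More generally, given chordal graphs $G_1,\dots,G_t$, let $V_{ij}\subseteq\mathbb F^t$ be spanned by those $e_r$ for which $ij$ is an edge of $G_r$. The complexes split into direct sums, so $V$ is chordal. Its characteristic imset is the average of the $\mathsf c_{G_r}$. Every rational point of $D_N$ arises in this way.

**Example 2** Let $N=\{1,\dots,6\}$, and let $u_1,u_2,u_3\in\mathbb F^2$ be pairwise independent. Label the edges of the triangle $123$ by $\mathbb F^2$. Label the edges of the triangles $156$, $246$, $345$ by the lines through $u_1,u_2,u_3$, respectively, and the remaining pairs by $0$. Take the five bags
$$(123,e_1),\quad(123,e_2),\quad(156,u_1),\quad(246,u_2),\quad(345,u_3).$$
For $i=1,2,3$, take a link with label $\{i\}$ which expresses $u_i$ in terms of $e_1,e_2$. This is a junction basis, so $V$ is chordal.

The vector $\mathsf c_V$ vanishes on the triangles $126$, $135$, $234$ and $456$. A graph without these triangles contains at most two of $123$, $156$, $246$ and $345$. But the values of $\mathsf c_V$ on the latter four sets sum to $5/2$. Hence $\mathsf c_V\notin D_N$.

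Now let $V$ be any chordal subspace graph of rank $t$, and fix a junction basis. By (1) and the equality $\dim V_S=\dim E_S-\dim Z_S$, the inversion $\mathsf m_V$ of $\mathsf c_V$ satisfies

$$t\cdot\mathsf m_V=\sum_{a\in\mathcal A}\delta_{C_a}-\sum_{b\in\mathcal B}\delta_{S_b}. \tag{6}$$

For a filter $\mathcal F$, the $z_b$ with $S_b\in\mathcal F$ are independent relations among the $v_a$ with $C_a\in\mathcal F$. Therefore

$$t\cdot\mathsf m_V[\mathcal F]\ \ge\ \dim\operatorname{span}\{v_a:C_a\in\mathcal F\}. \tag{7}$$

If $\mathcal F$ contains a singleton, the right-hand side is $t$ by (J1). So the clutter inequalities hold in every rank. The main result, proved in Appendix A, says that there are no other constraints.

**Theorem 4 (subspace characterization of the clutter polytope)** *Let $t\ge1$ be an integer and $\mathsf c\in\mathsf A$. Then $\mathsf c$ is the characteristic imset of a chordal subspace graph of rank $t$ if and only if $\mathsf c\in Q_N$ and $t\cdot\mathsf c$ is an integer vector. In particular, $Q_N$ is the convex hull of the characteristic imsets of chordal subspace graphs.*

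**Corollary 5 (meaning of the zero-one vertices)** *A vector $\lambda\in\mathsf P$ is a convex combination of zero-one vectors of $\mathsf P$ iff $\langle\lambda,\mathsf m_V\rangle\ge1$ for every chordal subspace graph $V$. Hence the inequality of each fractional vertex of $\mathsf P$ is violated by some such $V$.*

**Proof** Necessity follows from (7). For sufficiency, Theorem 4 shows that $\langle\lambda,\mathsf m\rangle\ge1$ holds on $Q_N$. Equality holds at the complete graph, where the constraint $\mathsf c(N)\ge0$ is slack. Let $\mathcal F_j$ be the filter generated by $\{j\}$. Linear programming duality gives
$$\lambda=\gamma\cdot 1_{\mathcal P(N)}+\sum_{j\in N}\gamma_j\cdot1_{\mathcal F_j}+\sum_{\mathcal F}\alpha_{\mathcal F}\cdot1_{\mathcal F},\qquad\alpha_{\mathcal F}\ge0,$$
where $\mathcal F$ runs through the remaining filters that contain a singleton. Each of these contains all the sets $N\setminus j$ and does not contain $\emptyset$. Thus $\gamma=\lambda(\emptyset)=0$ and $\gamma_j=\lambda(N)-\lambda(N\setminus j)\ge0$. The coefficients sum to $\lambda(N)=1$. ∎

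The next statement expresses Theorem 4 in classical terms. Give $R=\mathbb F[x_i:i\in N]$ its $\mathbb Z^N$-grading. Consider modules $M=R^t/U$, where the generators of $R^t$ have degree zero and $U$ is generated by homogeneous elements whose degrees are zero-one vectors. Let $h_M(S)$ be the dimension of $M$ in the degree given by the indicator of $N\setminus S$. These numbers determine the Hilbert function of $M$.

**Corollary 6 (Hilbert functions in codimension two)** *A non-zero integer vector $h$ equals $h_M$ for such a module $M$ that is Cohen–Macaulay of codimension two iff $1-h/t\in Q_N$.*

**Proof** The submodules $U$ correspond bijectively to subspace systems $V$ inside $\mathbb F^t$, by $U_u=x^u\cdot V_{N\setminus\operatorname{supp}u}$ for $u\in\mathbb N^N$. We have $h_M(S)=t-\dim V_S$. The Krull dimension of $M$ is at most $n-2$ iff $V_S=\mathbb F^t$ for all $|S|\le1$.

Assume this, and let $M\ne0$. The Auslander–Buchsbaum formula states that $\operatorname{depth}M+\operatorname{pd}M=n$ (Bruns and Herzog, 1998, Theorem 1.3.3). So $M$ is Cohen–Macaulay of codimension two iff $\operatorname{pd}M\le2$, that is, iff the Koszul homology of $U$ vanishes at all levels $p\ge2$.

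In the degree given by $N\setminus T$, the Koszul complex of $U$ is $\Lambda(T,N\setminus T;V)$. In a degree $u$ with some $u_j\ge2$ it is exact, being the mapping cone of an isomorphism, namely multiplication by $x_j$. The vanishing condition is therefore (b) of Lemma 3, and Theorem 4 applies. ∎

## 4. Conclusion: how far the conjecture fails

The chordal graph conjecture is true once all ranks are admitted. We finish by measuring what is lost in small ranks. Put
$$\beta_n:=\min\{\langle\lambda,\mathsf m\rangle:\ \lambda\in\mathsf P,\ \mathsf c\in Q_N\}.$$
The conjecture asserted that $\beta_n=1$. Every $\lambda\in\mathsf P$ is a non-decreasing cost whose minimum over chordal graphs is $1$. Thus $1/\beta_n$ is the worst integrality gap of the clutter relaxation for these costs.

**Theorem 7 (integrality gap)** *One has $n-O(n^{2/3})\le1/\beta_n\le n$. The first inequality is witnessed by a chordal subspace graph of rank two.*

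**Proof** By (7) and Theorem 4, $\mathsf m[\mathcal F]\ge0$ holds on $Q_N$ for every filter $\mathcal F$. The level sets $\{\lambda>u\}$ are filters, and they contain a singleton when $u<\max_i\lambda(i)$. Hence
$$\langle\lambda,\mathsf m\rangle=\int_0^\infty\mathsf m[\{\lambda>u\}]\,du\ \ge\ \max_i\lambda(i)\ \ge\ \frac1n\sum_i\lambda(i).$$
The last sum is the cost of the empty graph, which is at least $1$. This gives $\beta_n\ge1/n$. The same argument bounds the gap by $n$ for every non-decreasing cost with $\lambda(\emptyset)=0$.

For the other bound, let $n$ be large and put $s:=\lceil n^{1/3}\rceil$. Let $N$ consist of the two-element subsets of $\{1,\dots,2s\}$, called *pair nodes*, one node $z$, and a set $Y$ of remaining nodes. The *star* $X_r$ is the set of pair nodes containing $r$. Split $Y$ into $s$ groups of size at most $\lceil|Y|/s\rceil$, and put $\pi(y):=\{2j-1,2j\}$ for $y$ in the $j$-th group. Define
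$$\mathsf m:=\Big[\frac12\sum_{r=1}^{2s}\delta_{X_r\cup z}-(s-1)\,\delta_z\Big]+\frac12\sum_{y\in Y}\sum_{r\in\pi(y)}\big(\delta_{X_r\cup y}-\delta_{X_r}\big).$$
The corresponding vector $\mathsf c$ lies in $\mathsf A$ and has $\mathsf c(N)=0$. Each difference in the double sum contributes a non-negative amount to $\mathsf m[\mathcal F]$. We check (2) according to the singleton in $\mathcal F$.

- If $\{z\}\in\mathcal F$, the bracket contributes $1$. In the other two cases we may assume $\{z\}\notin\mathcal F$.
- If the singleton is a pair node, then it lies in two stars, so the bracket contributes at least $1$.
- If the singleton is $y\in Y$, each $r\in\pi(y)$ contributes at least $1/2$. This comes from $X_r\cup z$ if $X_r\in\mathcal F$, and from the double sum otherwise.

Thus $\mathsf c\in Q_N$. By Theorem 4, it is realized in rank two.

Let $\mathcal G$ be the filter of sets contained in none of the sets $X_r\cup z$ and none of the sets $X_r\cup y$ with $r\in\pi(y)$. Let $\mathcal H$ be the filter generated by $\mathcal G$, the stars, and the singletons in $Y\cup z$. Put
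$$q:=|Y|-2\lceil|Y|/s\rceil=n-O(n^{2/3}),\qquad\lambda:=\frac1q\cdot1_{\mathcal H}+\Big(1-\frac1q\Big)\cdot1_{\mathcal G}.$$
The support of $\mathsf m$ lies in $\mathcal H\setminus\mathcal G$, so $\langle\lambda,\mathsf m\rangle=1/q$. The vector $\lambda$ is non-decreasing, with $\lambda(\emptyset)=0$ and $\lambda(N)=1$. To get $\lambda\in\mathsf P$, it remains to show $\langle\lambda,\mathsf m_G\rangle\ge1$ for every chordal graph $G$.

If $G$ has a clique in $\mathcal G$, then the $\mathcal G$- and $\mathcal H$-sub-forests are both non-empty, and the inequality follows.

Otherwise at most two stars are complete in $G$. Indeed, three complete stars $X_i,X_j,X_k$ would make the set of pair nodes $\{ij,jk,ik\}\in\mathcal G$ complete. So there are at least $q$ nodes $y$ for which neither star $X_r$, $r\in\pi(y)$, is complete.

The cliques containing such a node $y$ form a subtree of the $\mathcal H$-sub-forest. A junction tree edge leaving this subtree has as its separator a proper subset of a star, and such a set is not in $\mathcal H$. Hence the subtree is a whole component. No clique contains two nodes of $Y$, so these components are distinct and $\mathsf m_G[\mathcal H]\ge q$. Therefore $\lambda\in\mathsf P$ and $\beta_n\le1/q$. ∎

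Rank two is nevertheless far from sufficient to generate $Q_N$. Let $t_n$ be the least $t$ such that $Q_N$ is the convex hull of the characteristic imsets of chordal subspace graphs of rank at most $t$. The following result is proved in Appendix B.

**Theorem 8 (necessary rank)** *For large $n$, one has $n-O(\log n)\le\log_2\log_2t_n\le n+\log_2n$.*

These results do not list the facets of $D_N$, and they do not assign a statistical model to a subspace graph. Theorem 7 is a worst-case statement: we do not claim that its cost vector arises from data.

## Appendix A. Proof of Theorem 4

**Proof** Necessity follows from (7), since $t\cdot\mathsf c_V(S)=\dim V_S$ is a non-negative integer. The last sentence of the theorem follows from the equivalence, because $Q_N$ is a rational polytope.

For sufficiency, let $\mathsf c\in Q_N$ with $t\cdot\mathsf c$ integral. List each set $T$ with $\mathsf m(T)>0$ exactly $t\cdot\mathsf m(T)$ times as $C_a$, $a\in\mathcal A$. List each set $T$ with $\mathsf m(T)<0$ exactly $-t\cdot\mathsf m(T)$ times as $S_b$, $b\in\mathcal B$. By (1),

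$$|\{a:S\subseteq C_a\}|-|\{b:S\subseteq S_b\}|=t\cdot\mathsf c(S)\qquad\text{for }S\subseteq N. \tag{8}$$

For $i\in N$, put $\mathcal A^i:=\{a:i\notin C_a\}$ and $\mathcal B^i:=\{b:i\notin S_b\}$. Call $a$ and $b$ *adjacent* if $S_b\subseteq C_a$.

*For every $i$, there is a perfect matching of adjacent pairs between $\mathcal B^i$ and $\mathcal A^i$.*

Indeed, (8) for $S=\emptyset$ and $S=\{i\}$ gives $|\mathcal A^i|=|\mathcal B^i|$. Given $\mathcal B'\subseteq\mathcal B^i$, let $\mathcal F$ be the filter generated by $\{i\}$ and the sets $S_b$, $b\in\mathcal B'$. The sets containing $i$ contribute exactly $1$ to $\mathsf m[\mathcal F]$. So (2) gives
$$|\{a\in\mathcal A^i:C_a\in\mathcal F\}|\ \ge\ |\{b\in\mathcal B^i:S_b\in\mathcal F\}|\ \ge\ |\mathcal B'|.$$
The left-hand side counts the neighbours of $\mathcal B'$ in $\mathcal A^i$, and Hall's theorem applies.

*There is a matrix $\Phi\in\mathbb F^{\mathcal A\times\mathcal B}$ which vanishes at non-adjacent pairs and whose $n$ submatrices $\Phi[\mathcal A^i,\mathcal B^i]$ are all invertible.*

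Indeed, place a separate indeterminate at each adjacent pair. Different perfect matchings give different monomials, so each of the $n$ determinants is a non-zero polynomial (an empty determinant is $1$). Their product has degree at most $n$ in each indeterminate. Since $|\mathbb F|>n$, it is non-zero at some point.

Let $z_b$ be the columns of $\Phi$, let $Z$ be their span, and define $E_S$ as in Definition 2.

*For every $S\subseteq N$, the vectors $z_b$ with $S\subseteq S_b$ form a basis of $Z\cap E_S$.*

Indeed, a column $z_b$ with $i\in S_b$ vanishes on $\mathcal A^i$. By the invertibility of $\Phi[\mathcal A^i,\mathcal B^i]$,

$$\text{if }\textstyle\sum_b y_bz_b\text{ vanishes on }\mathcal A^i,\text{ then }y_b=0\text{ for all }b\in\mathcal B^i. \tag{9}$$

Since $\mathsf m(N)=\mathsf c(N)\ge0$, no $S_b$ equals $N$, so the sets $\mathcal B^i$ cover $\mathcal B$. Thus (9) shows that all the columns are independent. Those with $S\subseteq S_b$ lie in $E_S$ by the zero pattern of $\Phi$. Conversely, a vector in $Z\cap E_S$ vanishes on $\mathcal A^i$ for each $i\in S$. By (9), it involves only columns with $S\subseteq S_b$.

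Finally, put $V_\emptyset:=\mathbb F^{\mathcal A}/Z$. Let $v_a$ be the class of $e_a$, and let $V_S$ be the image of $E_S$. By the last claim, the pairs $(C_a,v_a)$ and $(S_b,z_b)$ form a junction basis of $V$. By (8), $\dim V_S=t\cdot\mathsf c(S)$. In particular, $V_i=V_\emptyset$ has dimension $t$. Lemma 3 now shows that $V$ is a chordal subspace graph of rank $t$, and $\mathsf c_V=\mathsf c$. ∎

## Appendix B. Proof of Theorem 8

**Proof** By Theorem 4, $t_n$ is the largest denominator of a vertex of $Q_N$, where the denominator of a vector is the least common denominator of its components. In terms of $\mathsf m$, a vertex solves a non-singular system of $2^n$ equations with zero-one coefficients and integer right-hand sides. Cramer's rule and Hadamard's inequality give $t_n\le2^{n2^{n-1}}$, which proves the upper bound.

For the lower bound, we construct a point of $Q_N$ whose tight inequalities force a long sequence of halvings. Let $d\ge3$ and $L:=2^d-2$.

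*There are subsets $J_0,\dots,J_{L+1}$ of a set of size $d+O(\log d)$ such that, for $0\le\ell\le L$,*

$$J_j\subseteq J_\ell\cup J_{\ell+1}\iff j\in\{\ell,\ell+1\}. \tag{10}$$

Indeed, list all subsets of $\{1,\dots,d\}$ as $X_0,\dots,X_{L+1}$ so that consecutive ones differ in one element (a Gray code). The *signature* $\sigma(X):=(|X|,\sum_{i\in X}i)$ takes at most $(d+1)^3$ values.

Assign to each signature $\sigma$ a subset $Y_\sigma$ of a new $k$-element set, so that $Y_\sigma\not\subseteq Y_{\sigma'}\cup Y_{\sigma''}$ for distinct $\sigma,\sigma',\sigma''$. This is a superimposed code (Kautz and Singleton, 1964). Independent uniformly random subsets fail with probability at most $(d+1)^9(7/8)^k$, so $k=O(\log d)$ suffices.

Put $J_\ell:=X_\ell\cup Y_{\sigma(X_\ell)}$. If $J_j\subseteq J_\ell\cup J_{\ell+1}$, then $X_j$ has the signature of $X_\ell$ or of $X_{\ell+1}$, and it lies in the larger of these two sets. A subset that misses at most one element of a given set is determined by its signature. This proves (10).

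Add twelve nodes: four *markers* $p_0,\dots,p_3$, and two copies of four *tip nodes* $w_0,\dots,w_3$. Choose $d=n-O(\log n)$ so that at most $n$ nodes are used, and fill $N$ up with further nodes.

For $0\le\ell\le L$, define the *root* $R_\ell:=J_\ell\cup J_{\ell+1}\cup\{p_0,\dots,p_3\}$, with weight $x_\ell:=2^{-\ell-1}$. For $0\le\ell<L$, define four *ears* as in the table, using the copy of the tip nodes given by the parity of $\ell$.

| Ear $s$ | Base $P_s$ | Tip $U_s$ | Weight $y_s$ | Roots containing the base |
|---|---|---|---|---|
| 0 | $J_{\ell+1}\cup p_0$ | $\{w_1,w_2,w_3\}$ | $x_\ell$ | $R_\ell,\ R_{\ell+1}$ |
| 1 | $J_\ell\cup J_{\ell+1}\cup p_1$ | $\{w_0,w_1\}$ | $x_{\ell+1}$ | $R_\ell$ |
| 2 | $J_\ell\cup J_{\ell+1}\cup p_2$ | $\{w_0,w_2\}$ | $x_{\ell+1}$ | $R_\ell$ |
| 3 | $J_{\ell+1}\cup J_{\ell+2}\cup p_3$ | $\{w_3\}$ | $x_{\ell+1}$ | $R_{\ell+1}$ |

The last column follows from (10). Together with the markers, it shows that the bases of distinct ears are incomparable. With $e$ running through all ears, put
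$$\mathsf m:=\sum_\ell x_\ell\,\delta_{R_\ell}+\sum_e y_e\,(\delta_{P_e\cup U_e}-\delta_{P_e})+\sum_{|S|\le1}\rho_S\,\delta_S,$$
where the numbers $\rho_S$ are chosen so that $\mathsf c\in\mathsf A$.

*The vector $\mathsf c$ belongs to $Q_N$.*

Indeed, take any set of ears whose tips contain a fixed node $w$. We claim that its total weight is at most the total weight of the roots containing one of its bases. By the parity rule, ears with different $\ell$ involve different roots, so it suffices to consider one $\ell$. There the claim is read off the table, using $2x_{\ell+1}=x_\ell$.

For a tip node $w$ we have $\rho_w=1-\sum_{e:\,w\in U_e}y_e$, and for any other node $i$ we have $\rho_i=1-\sum_{\ell:\,i\in R_\ell}x_\ell$. All these numbers are non-negative, by the claim and because $\sum_\ell x_\ell<1$. So every root, ear and singleton contributes a non-negative amount to $\mathsf m[\mathcal F]$ for a filter $\mathcal F$.

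Let $\{i\}\in\mathcal F$ and $\emptyset\notin\mathcal F$. If $i$ is not a tip node, then $\rho_i$ and the roots containing $i$ contribute $1$. If $i$ is a tip node, each ear with $i\in U_e$ contributes $y_e$ unless $P_e\in\mathcal F$. The roots containing these exceptional bases lie in $\mathcal F$, and by the claim they make up for the loss. Adding $\rho_i$ gives at least $1$. Thus (2) holds, and clearly $\mathsf c(N)=0$.

We need the following values of $\mathsf c$, which follow from (1) and the incomparability of the bases. Let $S\supseteq P_e$.

- If $S$ contains no tip node, then $\mathsf c(S)$ is the total weight of the roots containing $S$.
- If $S$ contains a tip node, then $\mathsf c(S)=y_e$ when $S\subseteq P_e\cup U_e$, and $\mathsf c(S)=0$ otherwise.

Write $\mathsf c$ as a convex combination of vertices of $Q_N$ with positive coefficients. One of these vertices, say $\mathsf c'$, has $\mathsf c'(R_0)>0$.

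*One has $\mathsf c'(R_\ell)=2\,\mathsf c'(R_{\ell+1})$ for $0\le\ell<L$.*

Indeed, every inequality valid on $Q_N$ and tight at $\mathsf c$ is tight at $\mathsf c'$. In particular, $\mathsf c(S)=0$ implies $\mathsf c'(S)=0$. By (3), if $S\subseteq T$ and $\mathsf c(S)=\mathsf c(T)$, then $\mathsf c'(S)=\mathsf c'(T)$.

Fix $\ell$ and put $y'_s:=\mathsf c'(P_s\cup U_s)$. The values listed above give $\mathsf c'(P_s\cup w)=y'_s$ for $w\in U_s$, and $\mathsf c'(P_0\cup P_s)=\mathsf c'(P_s)$ for $s=1,2,3$. They also give
$$\mathsf c'(P_1)=\mathsf c'(P_2)=\mathsf c'(P_1\cup P_2)=\mathsf c'(R_\ell),\qquad y'_3=\mathsf c'(P_3)=\mathsf c'(R_{\ell+1}).$$
Moreover, both $\mathsf c$ and $\mathsf c'$ vanish on every set that contains two bases and a tip node.

At $\mathsf c$, inequality (4) is tight for $(S,T,w)=(P_0,P_s,w_s)$ with $s=1,2,3$, where both sides equal $x_\ell+x_{\ell+1}$. It is also tight for $(P_1,P_2,w_0)$, where both sides equal $x_\ell$. At $\mathsf c'$, these four equalities read
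$$y'_0+y'_s=\mathsf c'(P_0)\quad(s=1,2,3),\qquad y'_1+y'_2=\mathsf c'(R_\ell).$$
Hence $y'_1=y'_2=y'_3=\mathsf c'(R_{\ell+1})$, and the claim follows.

Consequently $0<\mathsf c'(R_L)\le2^{-L}$. The denominator of the vertex $\mathsf c'$ is therefore at least $2^L$, where $L=2^{n-O(\log n)}$. ∎
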